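# The Worst-Case Error of Threshold Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold group test says Yes if the pool contains at least $u$ positives, No if it contains at most $l$, and anything otherwise. Damaschke showed that the positives can be found up to $g=u-l-1$ false positives and $g$ false negatives. The known argument for optimality forces only $g$ misclassifications in total. We determine the exact number. Suppose that $p\ge u$ of $n$ elements are positive, $p$ is known, and tests are unlimited. For $g\ge3$, the best deterministic strategy misclassifies $\min\{2g,p,n-p\}$ elements in the worst case. For $g=1$ and $g=2$, the term $2g$ is replaced with $2g-1$. For every $g\ge1$, a randomized strategy achieves expected error at most $2g-1$. This is optimal if $p,n-p\ge2g-1$ and a Hadamard matrix of order $4g$ exists. We also obtain a tradeoff between the error and the number of guesses allowed.

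## 1 Introduction

In group testing, a seeker looks for an unknown set $P$ of $p$ positive elements among $n$ elements by testing subsets, called pools. Damaschke [8] introduced a version with two thresholds $0\le l<u$. A pool with at least $u$ positives answers Yes, a pool with at most $l$ positives answers No, and an adversary chooses all other answers. The number $g=u-l-1$ is the *gap*.

If $g>0$, even testing all pools may fail to reveal $P$. Theorem 1 of [8] gives, for $p\ge u+g$, a set $X$ with $|X\setminus P|\le g$ and $|P\setminus X|\le g$. Later work reaches this accuracy with few nonadaptive tests [2,4,5]. Exact identification has been studied with random answers in the gap [3] and without a gap (see [11] for recent results).

We ask whether the accuracy itself can be improved. The *error* of an output $X$ is the number $|X\triangle P|$ of misclassified elements, so the known guarantee is $2g$. The usual reason for calling it optimal is Proposition 1 of [8]: two sets that differ by at most $g$ elements in each direction cannot be told apart.

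But the seeker need not output either of them. A set halfway between the two has error at most $g$. To force more, the adversary must maintain a whole family of hypotheses that admits no good compromise. The structure of such families was left open in [8], and to our knowledge the optimal error has not been determined since.

Geometrically, we are comparing the radius of a set with its diameter. Hadamard matrices are known to be extremal for this question in real $\ell_1$ spaces [9], and the same averaging argument gives the lower bound $2g-1$ here when a Hadamard matrix of order $4g$ exists. We will see that averaging can never give more. Our examples with error $2g$ therefore use a counting argument over integral outputs. They exist for every $g\ge3$, independently of the Hadamard conjecture.

**Overview of the paper:** Section 2 characterizes the families of hypotheses that the adversary can maintain. Section 3 shows that error $2g-1$ is achievable for $g=1,2$. The main result is in Section 4: these two gaps are the only exceptions, and the optimal deterministic error is determined for all $n\ge p\ge u$. Section 5 treats randomized strategies. Section 6 considers several guesses and unequal costs for the two kinds of error.

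**Notational remarks:** Throughout, $g\ge1$ and $p\ge u$. Neither tests nor computations are limited. All lower bounds hold even if the seeker knows $p$. A *hypothesis* is a set of at least $u$ elements. We write $d(A,B)=|A\triangle B|$, and $A+x$, $A-x$ for adding and removing an element. The *radius* of a family $\mathcal F$ is
$$\min_X\max_{B\in\mathcal F}d(X,B),$$
where $X$ ranges over all subsets of the ground set. A family is *uniform* if its members have equal size.

## 2 The Families of Consistent Hypotheses

Call $\mathcal F$ a *$g$-family* if $|A\setminus B|\le g$ for all $A,B\in\mathcal F$. Proposition 2 of [8] says that this condition is necessary for consistency. It is also sufficient, in analogy with the role of intersecting families in guessing secrets [1,6].

**Proposition 1.** *The hypotheses consistent with given answers to all $u$-sets form a $g$-family. Conversely, for every $g$-family of hypotheses, the adversary can answer all pools consistently with all its members.*

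*Proof.* If $|A\setminus B|>g$, take a $u$-subset of $A$ with at least $g+1$ elements outside $B$. Hypothesis $A$ requires the answer Yes, and $B$ requires No.

For the converse, answer Yes iff the pool contains at least $u$ elements of some member. A pool answering Yes then contains at least $u-g=l+1$ elements of every member. A pool answering No contains fewer than $u$ elements of every member. Thus all answers are legal for all members. ∎

Hence the optimal deterministic error for known $p$ is the largest radius of a $g$-family of $p$-subsets of an $n$-set.

When proving upper bounds that depend only on $g$, we may assume that the family is uniform, even if $p$ is unknown. Indeed, let $w$ be the largest size of a member, take new elements $z_1,z_2,\dots$, and add $z_1,\dots,z_{w-|A|}$ to each member $A$. If $|A|\ge|B|$, this leaves $A\setminus B$ unchanged, and afterwards both differences have the same size. So we obtain a uniform $g$-family. Deleting the new elements from an output does not increase its error.

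We will repeatedly split the ground set according to a farthest pair. Similar splittings are used in algorithms for the closest string problem [12].

**Lemma 1.** *Let $A,C$ be members of a $g$-family at maximum distance, and let $D=A\triangle C$. Every member differs from $A$ in at most $|D|/2\le g$ elements outside $D$.*

*Proof.* If $B$ differs from $A$ in $t$ elements outside $D$, then $|D|+2t=d(A,B)+d(C,B)\le2|D|$. ∎

## 3 The Cases of Gap One and Two

For $l=0$, $u=2$, the solution space is described in [8] as a star. The middle of this star is a better output than its leaves.

**Proposition 2.** *Every $1$-family has radius at most $1$.*

*Proof.* We may assume that the family is uniform and has two distinct members $K+a$ and $K+b$. By Lemma 1, any further member has the form $K+y$, or the form $K+a+b-x$ with $x\in K$. Further members of different forms would be at distance $4$. Hence $K$ or $K+a+b$ is within distance $1$ of all members. ∎

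The next case needs more work.

**Proposition 3.** *Every $2$-family has radius at most $3$.*

*Proof.* Suppose that a $2$-family of $w$-sets has radius at least $4$. Then it has members $A,C$ at distance $4$. Put $K=A\cap C$ and $D=A\triangle C$.

We first find three members that arise from a common set by disjoint swaps. Fix $i\in D$, and let $X_1=K+i$ and $X_2=(K\cup D)-i$. These sets have sizes $w-1$ and $w+1$, so their distances to all members are odd. Hence there are members $B_1,B_2$ with $d(X_j,B_j)\ge5$. This means that $B_1$ misses at least two elements of $X_1$, and $B_2$ has at least two elements outside $X_2$.

If $B_1\subseteq K\cup D$, then $B_1$ contains $D-i$. If $B_2\supseteq K$, then $B_2$ avoids $D-i$. These cannot both hold, since $|B_1\setminus B_2|\le2$. Thus one of the two sets, call it $B$, both misses an element of $K$ and has an element outside $K\cup D$. By Lemma 1, these are its only differences from $A$ outside $D$.

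Put $M=K\cup(B\cap D)$, which is a $w$-set. We have $d(A,M)=d(A,B)-2\le2$, and likewise $d(C,M)\le2$. Therefore $A\triangle M$, $C\triangle M$ and $B\triangle M$ are three disjoint $2$-sets.

Color the elements of $M$ red and all others blue. Replace every member $Q$ with its *deviation* $Q\triangle M$. This preserves the distances and the radius, and every deviation has equally many red and blue elements. Write the three disjoint deviations as $\{a_j,b_j\}$, $j=1,2,3$, with $a_j$ red, and let $Z$ be their union.

A deviation of size $2k$ shares at least $k-1$ elements with each of these three. So every deviation is the empty set, a *pair*, a *quadruple* meeting each $\{a_j,b_j\}$, or $Z$. Since distances are at most $4$, any two quadruples share at least two elements, every pair meets every quadruple, and $Z$ can occur only if all pairs lie in $Z$. We conclude:

(a) If some pair is not contained in $Z$, then no element $x$ belongs to all quadruples. Otherwise $\{x\}$ would be within distance $3$ of all deviations.

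(b) If a $3$-set $Y\subseteq Z$ shares at least two elements with every quadruple, then some pair is disjoint from $Y$. Otherwise $Y$ would be within distance $3$ of all deviations.

Assume that no quadruple has a red element outside $Z$. Then (b), applied to $\{a_1,a_2,a_3\}$, gives a pair whose red element is outside $Z$. Its blue element must belong to every quadruple, contradicting (a).

So some quadruple has a red element outside $Z$. A quadruple of this first kind contains exactly one $a_j$, and we call $j$ its *index*. By symmetry, there is also a quadruple of a second kind, with a blue element outside $Z$. It contains exactly one $b_j$, which defines its index.

Quadruples of different kinds and equal index would be disjoint. Hence one of the kinds uses only one index. By symmetry, assume that the first kind uses only index $1$ and that the second kind uses index $2$. We then have quadruples
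$$E=\{x,a_1,b_2,b_3\},\qquad E'=\{x',a_1,b_2,a_3\},$$
where $x\notin Z$ is red and $x'\notin Z$ is blue. No quadruple other than $E$ contains $x$, so (b) applies to $Y=E-x$. The resulting pair avoids $Y$, meets both $E$ and $E'$, and has one element of each color. It must be $\{x,x'\}$.

Now we have four disjoint pairs. Every quadruple takes the red element from two of them and the blue element from the other two. Represent it by the first two, as an edge on four vertices. These edges intersect pairwise, so they form a star or a triangle. In a star, all quadruples share a red element. In a triangle, they share the blue element of the unused vertex. Both cases contradict (a). ∎

## 4 No Middle Ground

One might now expect that error $2g-1$ is always achievable. We show that this fails for every $g\ge3$.

Call a family of $m$-subsets of a $2m$-set *$m$-hard* if its radius is $m$. For such a family, no output beats the empty set. The *product* of two families on disjoint ground sets consists of all unions of one member from each. Radii add under products. Thus the product of an $m$-hard $g$-family and an $m'$-hard $g'$-family is an $(m+m')$-hard $(g+g')$-family.

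We identify a sign vector with the set of its $+1$ positions. For vectors of length $N$ we have $d(\sigma,\sigma')=(N-\langle\sigma,\sigma'\rangle)/2$.

Let $H$ be a Hadamard matrix of order $4h$, that is, a square sign matrix with orthogonal rows. Negate columns so that the first row is all ones. The other rows are then $2h$-sets at pairwise distance $2h$. They form an $h$-family, and this remains true if we negate any of them.

The first two columns differ in exactly $2h$ rows. Negate these rows where necessary so that each starts with $(1,-1)$, and call them *anchors*. Call the remaining $2h-1$ rows, other than the first row, *free*. Let $R$ be the $2h\times(4h-2)$ matrix of anchors without their first two entries. Then
$$RR^T=4hI-2J, \tag{1}$$
where $J$ is the all-ones matrix. This matrix has eigenvalue $0$ on the all-ones vector and eigenvalue $4h$ on its orthogonal complement. Consequently, the columns of $R$ have sum zero, $R$ has rank $2h-1$, and $R^TR/(4h)$ is the orthogonal projection onto the row space of $R$.

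**Lemma 2.** *The rows of $R$ form a $(2h-1)$-hard $h$-family $\mathcal R_h$. Every subset of its ground set has average distance exactly $2h-1$ to its members.*

*Proof.* The rows are $(2h-1)$-sets at pairwise distance $2h$. Each of the $4h-2$ elements belongs to exactly half of them. ∎

The anchors leave few outputs with error $2h-1$. We use the signs of the free rows to spoil all of them.

**Lemma 3.** *Suppose that two columns of $R$ have an inner product outside $\{0,2h,-2h\}$. Then the signs of the free rows can be chosen so that these rows and the anchors form a $2h$-hard $h$-family.*

*Proof.* A sign vector $\sigma$ is within distance $2h-1$ of a row iff their inner product is at least $2$. Call $\sigma$ a *candidate* if this holds for all anchors.

The anchors sum to $2h(1,-1,0,\dots,0)$, so their $2h$ inner products with $\sigma$ sum to at most $4h$. For a candidate, each of them must therefore equal $2$. Hence every candidate has the form $(1,-1,\sigma')$, where $\sigma'$ lies in $W=\ker R$. This space has dimension $k=2h-1$.

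There are $2^k$ choices of signs for the free rows. A candidate has positive inner product with all free rows for at most one choice. So it suffices to show that $W$ contains fewer than $2^k$ sign vectors.

Choose $k$ coordinates that determine the vectors of $W$. This shows at once that $W$ contains at most $2^k$ sign vectors, an observation due to Odlyzko [13]. Suppose that equality holds. Then every coordinate is a linear form $\sum_i c_ix_i$ in the chosen coordinates whose square is $1$ on all of $\{-1,1\}^k$. Comparing coefficients gives $c_ic_j=0$ for $i\ne j$. Thus every coordinate equals a chosen coordinate or its negative.

It follows that $W$ has a basis of $\{0,1,-1\}$-vectors whose supports partition the coordinates into blocks. The orthogonal projection onto $W$ has entries $\pm1/t$ within a block of size $t$, and zeros between blocks. But this projection is $I-R^TR/(4h)$, whose diagonal entries are $1/2$. So all blocks have size $2$, and all entries of $R^TR$ lie in $\{0,2h,-2h\}$. This contradicts the assumption. ∎

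**Lemma 4.** *A $2h$-hard $h$-family exists for every $h\ge3$.*

*Proof.* By taking products, it suffices to apply Lemma 3 for $h=3,4,5$.

For $h=3,5$, take any Hadamard matrix of order $12$ or $20$ [14]. Two columns of $R$ with $t$ common $+1$ positions have inner product $4t-2h$, which is nonzero because $h$ is odd. The inner products cannot all be $\pm2h$, since $R$ has rank greater than $1$.

For $h=4$, let $A$ be a Hadamard matrix of order $8$ whose first row is all ones. Let $v$ be the entrywise product of its first two columns. Obtain $B$ from $A$ by exchanging two rows, neither of them the first, on which $v$ has different signs. Then
$$H=\begin{pmatrix}A&B\\ A&-B\end{pmatrix}$$
is a Hadamard matrix. In each half, the anchors come from the four rows with $v=-1$. On these four rows, the product of columns $9$ and $10$ is $-1$ three times and $+1$ once. The corresponding columns of $R$ therefore have inner product $-4\notin\{0,8,-8\}$. ∎

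Define $\tau(1)=1$, $\tau(2)=3$, and $\tau(g)=2g$ for $g\ge3$.

**Theorem 1.** *Let $g\ge1$ and $u\le p\le n$, with $p$ known. The least worst-case error of a deterministic strategy is*
$$\min\{\tau(g),\,p,\,n-p\}.$$
*Error at most $\tau(g)$ is achievable without knowing $p$, by testing only $u$-sets.*

*Proof.* After all $u$-sets have been tested, any consistent hypothesis has error at most $2g$, by Proposition 1. Propositions 2 and 3 improve this for $g=1,2$. The empty set and the whole ground set have errors $p$ and $n-p$.

For the lower bound, let $m\ge1$ be the stated minimum. We need an $m$-hard $g$-family.

- For $m=1,3,5$, take $\mathcal R_1,\mathcal R_2,\mathcal R_3$, respectively.
- For $m=2,4$, take the product of $\mathcal R_1$ with $\mathcal R_1$ or $\mathcal R_2$, respectively.
- For even $m\ge6$, use Lemma 4.
- For odd $m\ge7$, take the product of $\mathcal R_1$ with the family for $m-1$.

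These families need gap $\lceil m/2\rceil$, except that $m=2,4$ need gaps $2,3$. In all cases, $m\le\tau(g)$ ensures that gap $g$ suffices. Add $p-m$ elements that belong to all members and $n-p-m$ elements that belong to none, and apply Proposition 1. ∎

In particular, let $g\ge3$ and $p,n-p\ge2g$. Then every deterministic strategy with the guarantee of [8] must, on some instance, produce $g$ false positives and $g$ false negatives at the same time.

Here is an explicit family for $g=3$. The elements are the ten edges of the complete graph $K_5$ and two further elements $x,y$. There are eleven hypotheses:

- six $5$-cycles forming one orbit under the even permutations of the vertices, each together with $x$;
- the stars at vertices $1,2,3$, each together with $x$ and $y$;
- the two copies of $K_4$ that omit vertex $4$ or vertex $5$.

The first six are the anchors, and $W$ consists of the edge weightings of the form $c_i+c_j$. Hence a candidate consists of $x$ together with no edge, all edges, a star, or a $K_4$. Each of these is at distance $7$ from one of the last five hypotheses.

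## 5 What Coins Can Save

Now let the seeker choose the output at random, where $P$ is fixed before the coins are tossed. By the minimax theorem, the best expected error on a family equals the best lower bound obtainable by averaging over its members. We show that such a bound never exceeds $2g-1$.

**Lemma 5.** *For every probability distribution $\mu$ on a uniform $g$-family, some set $X$ satisfies $\mathbb E_{B\sim\mu}\,d(X,B)\le2g-1$.*

*Proof.* Discard the members of probability zero, and then the elements that belong to all members or to none. Let $N$ elements remain, and let the members now have size $w$.

Let $X$ consist of the elements that belong to $B$ with probability greater than $1/2$. Put
$$q_i=\Pr[i\in B\triangle X]\in(0,\tfrac12],\qquad y_i=1-2q_i,\qquad \rho=\sum_iq_i=\mathbb E\,d(X,B).$$
Suppose that $\gamma:=2g-\rho<1$. The set $X$ is at least as good on average as the empty set and the ground set, so $w\ge\rho$ and $N-w\ge\rho$. Since $w$ and $N-w$ are integers, we get $N\ge4g$.

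For a member $A$, let $y(A)=\sum_{i\in A\triangle X}y_i$. Then $\mathbb E_B\,d(A,B)=\rho+y(A)$, and therefore
$$\delta(A):=\mathbb E_B[2g-d(A,B)]=\gamma-y(A).$$
All terms in this expectation are nonnegative, and the term $B=A$ is positive. Thus $0\le y(A)<\gamma<1$, and the matrix
$$T(A,B)=\frac{\mu(B)\,(2g-d(A,B))}{\delta(A)}$$
is stochastic.

Since all members have size $w>0$, the expression $2g-d(A,B)=2g-2w+2|A\cap B|$ is a linear function of the incidence vector of $B$. So $T$ has rank at most $N$. Its eigenvalues have modulus at most $1$, which gives
$$N\ge\operatorname{tr}T=2g\,\mathbb E_A\frac1{\delta(A)}. \tag{2}$$

On the other hand,
$$\frac{\gamma}{\delta(A)}=1+\frac{y(A)}{\gamma-y(A)}\ge1+\sum_{i\in A\triangle X}\frac{y_i}{1-y_i}.$$
Since $1-y_i=2q_i$, the right side has expectation $1+\sum_iy_i/2=1+N/2-2g+\gamma$. We insert this in (2) and use $\gamma<1$ and $N\ge4g$:
$$N\ \ge\ 2g+\frac{2g}{\gamma}\Bigl(1+\frac N2-2g\Bigr)\ >\ 4g+g(N-4g)\ \ge\ N.$$
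This is a contradiction. ∎

**Theorem 2.** *For $g\ge1$ and $p\ge u$, a randomized strategy achieves expected error at most $2g-1$, even if $p$ is unknown. If also $p,n-p\ge2g-1$, then every randomized strategy has worst-case expected error at least $2g-3$, and at least $2g-1$ when a Hadamard matrix of order $4g$ exists.*

*Proof.* Test all $u$-sets, and make the family of consistent hypotheses uniform as in Section 2. By Lemma 5 and the minimax theorem, some distribution of outputs has expected distance at most $2g-1$ from every member.

For the lower bounds, suppose that $g=h_1+\dots+h_t$, where Hadamard matrices of all orders $4h_j$ exist. Embed the product of the $\mathcal R_{h_j}$ as in Theorem 1. Choose $P$ uniformly from this family, and answer as in Proposition 1. The answers do not depend on $P$, so by Lemma 2 every output has expected error at least $2g-t$.

It remains to show that $t\le3$ is always possible. For $g\le4$ we can take $t=1$. For $g\ge5$, write $2g-3$ as a sum of three primes, which is possible for every odd integer greater than $5$ [10]. For each odd prime $q$ in the sum take $h=(q+1)/2$. A Hadamard matrix of order $2(q+1)$ exists for every odd prime $q$ [14]. If the prime $2$ occurs, it occurs twice, and we take $h=3$ for these two terms together. The chosen values sum to $g$. ∎

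Thus the Hadamard conjecture implies that $2g-1$ is optimal for every gap, under the size conditions of Theorem 2. We do not know how to prove this unconditionally.

## 6 Several Guesses and Unequal Costs

Another way to help the seeker is to allow a list of outputs, of which only the best one counts. For known $p$, let $L(k)$ be the least list size with which a deterministic strategy can guarantee error at most $k$. Error $g$ turns out to need exponentially many guesses in $g$, and for smaller errors their number depends on $n$.

**Theorem 3.** *Let $g\ge3$, $p\ge u$, and $p,n-p\ge2g$.*

*(i) $L(2g-1)=2$.*

*(ii) For every integer $s$ with $1\le s\le g$,*
$$2^{s^2/(64g)}\le L(2g-s)\le6g^2\,4^{s^2/g}.$$

*(iii) For fixed $g$, fixed $0\le k<g$, and $p\le n/2$, we have $L(k)=\Theta(n^{g-k})$.*

*Proof.* (i) One guess is not enough, by Theorem 1. Take $A,C,D$ as in Lemma 1 for the family of consistent $p$-sets. If $D$ is empty, output $A$. Otherwise pick $i\in D$, and output $A\triangle\{i\}$ and $C\triangle\{i\}$. Their distances to a member $B$ are odd and sum to $d(A,B)+d(C,B)\le4g$. So one of them is at most $2g-1$.

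(ii) For the upper bound, enlarge $D$ to a $2g$-set. All guesses will agree with $A$ outside $D$, where they make at most $g$ errors. Inside $D$ we use the standard random covering code [7].

The binary entropy function is at least $4x(1-x)$ at $x$. Hence a random subset of $D$ is within distance $g-s$ of a given subset with probability at least
$$4^{-g}\binom{2g}{g-s}\ge\frac{4^{-s^2/g}}{2g+1}.$$
Choose $\lfloor6g^24^{s^2/g}\rfloor$ subsets independently. A given subset stays uncovered with probability at most $\exp(-5g/3)<4^{-g}$. So some choice covers all $4^g$ subsets.

For the lower bound we may assume $s^2\ge64g$, since otherwise two guesses already exceed the claimed bound. Choose a power of two $h$ with $4g/s\le h<8g/s$. A Hadamard matrix of order $4h$ exists by repeated doubling. Take the product of $b=\lfloor g/h\rfloor$ copies of $\mathcal R_h$, and put $m=b(2h-1)$. Since $b\le s/4$ and $2h\le s/4$, we have
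$$2g-s/2\le m\le2g.$$
Embed this $g$-family as in Theorem 1.

Fix a guess $X$, and choose a member $B$ uniformly at random. Write their distance in the $j$th copy as $2h-1-\xi_j$. The $\xi_j$ are independent, have mean zero, and satisfy $|\xi_j|<2h$. If $\sigma$ represents $X$ in that copy, then (1) gives
$$\mathbb E\,\xi_j^2=\frac{\|R\sigma\|^2}{8h}\le2h-1.$$

Let $\lambda=s/(16g)<1/(2h)$. From $e^x\le1+x+x^2$ for $|x|\le1$, we get $\mathbb E\exp(\lambda\sum_j\xi_j)\le\exp(\lambda^2m)$. The event $d(X,B)\le2g-s$ requires $\sum_j\xi_j\ge s/2$. By Markov's inequality, its probability is at most
$$\exp\bigl(2g\lambda^2-\lambda s/2\bigr)=\exp\Bigl(-\frac{3s^2}{128g}\Bigr)\le2^{-s^2/(64g)}.$$
The list must cover every member, and the bound follows.

(iii) By Lemma 1, at most $4^g$ sets suffice to come within distance $g$ of every member. Changing at most $g-k$ elements of these sets in all possible ways gives $O(n^{g-k})$ guesses with error at most $k$. Conversely, the $p$-sets containing a fixed $(p-g)$-set form a $g$-family with $\Omega(n^g)$ members, and one guess covers only $O(n^k)$ of them. ∎

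Part (ii) determines $\log L(2g-s)$ up to a constant factor for $s\ge\sqrt{g\log g}$. Smaller savings are less well understood. In particular, we do not know how much two guesses can save when $g$ is large.

Finally, suppose that a false positive costs $\alpha$ and a false negative costs $\beta$. The guarantee of [8] bounds the total cost by $(\alpha+\beta)g$. One might hope to gain by shifting errors to the cheaper side, but asymptotically this does not help.

**Proposition 4.** *Fix positive integers $\alpha,\beta$ and $\varepsilon>0$. If $g$ is large enough, $p\ge u$, and $p,n-p$ are large enough in terms of $g$, then every randomized strategy has worst-case expected cost at least $(1-\varepsilon)(\alpha+\beta)g$.*

*Proof.* Choose a multiple $t>2/\varepsilon$ of $\alpha+\beta$, and put $k=t\alpha/(\alpha+\beta)$. As elements take the $k$-subsets of $\{1,\dots,t\}$. Let the $j$th member consist of those that contain $j$. This is a uniform $g_0$-family with $g_0=\binom{t-2}{k-1}$.

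For a uniformly random member, each element has expected cost $\alpha\beta/(\alpha+\beta)$, however it is classified. The expected total is
$$\binom tk\frac{\alpha\beta}{\alpha+\beta}=\Bigl(1-\frac1t\Bigr)(\alpha+\beta)g_0.$$
Take the product of $\lfloor g/g_0\rfloor$ copies, pad it with common and unused elements, and apply Proposition 1. ∎

## References

1. N. Alon, V. Guruswami, T. Kaufman, M. Sudan: Guessing secrets efficiently via list decoding. *ACM Transactions on Algorithms* 3(4) (2007).
2. T. V. Bui, M. Cheraghchi, I. Echizen: Improved non-adaptive algorithms for threshold group testing with a gap. arXiv:2001.01008.
3. C. L. Chan, S. Cai, M. Bakshi, S. Jaggi, V. Saligrama: Near-optimal stochastic threshold group testing. arXiv:1304.6027.
4. H.-B. Chen, H.-L. Fu: Nonadaptive algorithms for threshold group testing. *Discrete Applied Mathematics* 157 (2009).
5. M. Cheraghchi: Improved constructions for non-adaptive threshold group testing. *Algorithmica* 67 (2013).
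6. F. Chung, R. Graham, T. Leighton: Guessing secrets. *Electronic Journal of Combinatorics* 8 (2001), R13.
7. G. Cohen, I. Honkala, S. Litsyn, A. Lobstein: *Covering Codes*. North-Holland, 1997.
8. P. Damaschke: Threshold group testing. In: *General Theory of Information Transfer and Combinatorics*, LNCS 4123, Springer, 2006.
9. V. L. Dol'nikov: Jung constant in $\ell_1^n$. *Mathematical Notes* 42 (1987).
10. H. A. Helfgott: The ternary Goldbach conjecture is true. arXiv:1312.7748.
11. R. van der Hofstad, N. Müller, C. Riddlesden: An information-theoretic analysis of threshold group testing. arXiv:2606.11353.
12. M. Li, B. Ma, L. Wang: On the closest string and substring problems. *Journal of the ACM* 49 (2002).
13. A. M. Odlyzko: On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A* 47 (1988).
14. R. E. A. C. Paley: On orthogonal matrices. *Journal of Mathematics and Physics* 12 (1933).
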